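# The discrete Richards equation on either side of n = 2: mesh-independent Newton iteration and comparator-circuit completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The van Genuchten–Mualem conductivity is Lipschitz continuous when the soil exponent $n$ is at least 2, and is not when $1<n<2$. We study what this loss of smoothness costs a nonlinear solver. The setting is an implicit Euler step of length $\tau$, or a steady state, of the upwind two-point finite volume scheme for the Kirchhoff form of Richards' equation.

Suppose the conductivity is bounded, monotone and Lipschitz in the Kirchhoff variable, and the mesh satisfies a volume bound and an isoperimetric inequality. Then a Newton-like iteration reaches maximum-norm error $\mathrm{tol}<1$ in $O(\log^2((2+1/\tau)/\mathrm{tol}))$ linear solves. Gravity is implicit, the retention curve is any bounded monotone graph, and the bound is independent of the mesh width and the data. This covers $n\ge2$.

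For rational $n\in(1,2)$ we consider three-dimensional cubic grids with sources and with some vertical faces sealed. These grids satisfy the same mesh conditions. We prove that computing the solution to inverse polynomial accuracy is equivalent, under NC reductions, to evaluating comparator circuits. Hence, unless stable marriage is in NC, no method that alternates polylogarithmically many linear solves with fast parallel computations can solve these problems.

**Key words.** Richards' equation, nonsmooth nonlinear equations, mesh independence, comparator circuits

**AMS subject classifications.** 65H10, 65H20, 65Y20, 68Q17, 76S05

## 1. Introduction

In this paper we ask how many linear solves are needed for the nonsmooth equations of unsaturated flow.

Fowler and Kelley [11] proved convergence of pseudo-transient continuation ($\Psi tc$) for semismooth equations, and justified difference Jacobians for a class of Lipschitz substitution operators. They were motivated by simulations in which the non-Lipschitz laws of van Genuchten and Mualem [21, 25] are replaced by splines and then differenced. They noted the lack of a general proof of mesh independence, and their own iteration counts grew as the mesh was refined.

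This leaves two questions. Once the conductivity is Lipschitz, is there a fast, globally convergent iteration whose speed does not depend on the mesh? And is the spline needed, or could a better solver do as well with the original law? Soils with exponent $n<2$ have long been known to trouble the standard solvers [14, 19], but that experience does not rule out a better one.

We answer the first question affirmatively, for the upwind finite volume scheme in the Kirchhoff variable on meshes that satisfy Assumption 2.1. After $\ell$ Newton steps the error is at most $C(1+1/\tau)e^{-c\sqrt\ell}$ (Theorem 3.4). The constants depend only on two mesh constants and on the Lipschitz constant of the conductivity. There is no restriction on the time step $\tau$, and the retention curve may have flat parts and jumps. The continuation parameter is the difference increment, rather than a pseudo-time step.

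The main new phenomenon concerns the second question. When $n<2$, a nearly saturated cell acts as an overflow valve, and one implicit step can evaluate any comparator circuit (Theorem 4.4). The construction uses a three-dimensional grid with small sources and some sealed vertical faces. For rational $n$ and fixed $\tau$ this leads to a classification on such grids (Theorem 5.2). Approximating the solution to inverse polynomial accuracy is in the parallel class NC if $n\ge2$, and is complete for the comparator class CC if $1<n<2$.

Under the conjecture $\mathrm{CC}\not\subseteq\mathrm{NC}$, therefore, no parallelizable choice of time steps, smoothing, or primary variables gives a polylogarithmic iteration count for $n<2$. This conclusion concerns the number of parallel steps. It is not a lower bound on sequential work.

We describe the problem and review earlier work in §2. In §3 we analyze the iteration for Lipschitz conductivities, and in §4 we construct the circuits. We apply both results to the van Genuchten–Mualem laws in §5.

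## 2. Previous results

Unless it has a subscript, $\|\cdot\|$ is the maximum norm. Scalar functions act on vectors componentwise, and $t_+=\max(t,0)$. We write $u^*$ for a solution.

### 2.1. Richards' equation and its solvers

For a single soil type with pressure head $\psi$, the Kirchhoff variable $u$ is the integral of the relative conductivity from $0$ to $\psi$. We regard the saturation $\theta$ and the relative conductivity $k$ as functions of $u$. Throughout, $\theta,k:\mathbb R\to[0,1]$ are nondecreasing.

A mesh consists of $N$ cells, some boundary nodes at which $u$ is prescribed, and edges $e=\{i,j\}$ with at least one cell as an endpoint. The cells have volumes $\mu_i>0$, scaled so that $\sum_i\mu_i\le1$. Each node has a height $z_i$. Each edge has a transmissibility $T_e>0$ and a length $d_e>0$ with $|z_i-z_j|\le d_e$. A no-flow face is an absent edge.

The standard upwind scheme (see [4, 10]) is

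$$
\mu_i\frac{\theta(u_i)-\theta_i^{\rm old}}{\tau}+\sum_{e=\{i,j\}}T_e\big[u_i-u_j+(z_i-z_j)_+k(u_i)-(z_j-z_i)_+k(u_j)\big]=\mu_if_i. \tag{2.1}
$$

Here $0<\tau\le\infty$, and $\tau=\infty$ gives the steady problem. Extend vectors by zero to the boundary nodes and define

$$
(Kw)_i=\sum_{e=\{i,j\}}T_e(w_i-w_j),\qquad (Gg)_i=\sum_{e=\{i,j\}}T_e\big[(z_i-z_j)_+g_i-(z_j-z_i)_+g_j\big].
$$

With $M=\operatorname{diag}(\mu_i)$ and $\beta=\theta/\tau$, equation (2.1) becomes

$$
F(u)=M\beta(u)+Ku+Gk(u)-b=0, \tag{2.2}
$$

where $b$ collects the data. If $\theta$ has jumps, a solution is a vector $u^*$ such that

$$
Mv^*+Ku^*+Gk(u^*)=b\quad\text{for some }v^*\text{ with }\beta(u_i^*-)\le v_i^*\le\beta(u_i^*+). \tag{2.3}
$$

For a set $E$ of cells, let $\mu(E)$ be its volume and $\partial E$ the set of edges with exactly one endpoint in $E$.

**Assumption 2.1.** There are $C_0\ge1$ and $\nu>1$ such that, for every cell $i$ and every set of cells $E$,

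$$
\sum_{e\ni i}T_ed_e^2\le C_0\mu_i,\qquad \mu(E)^{1-1/\nu}\le C_0\sum_{e\in\partial E}T_ed_e .
$$

The product $T_ed_e$ is a face area weighted by the absolute permeability, so the second condition is an isoperimetric inequality. By *mesh-independent* we mean that a bound depends on the mesh only through $C_0$ and $\nu$.

Convergence proofs for Newton's method on Richards' equation are local on a fixed mesh [4], or restrict the time step in terms of the mesh width; see [23]. The analysis of the L-scheme in [16] needs Lipschitz laws, a conductivity bounded away from zero, and a time step restriction. Degenerate storage terms are treated in [3, 15], where the doubly degenerate case has no linear rate.

For semismooth Newton methods, local mesh independence is proved in [13] for a class of complementarity problems. For obstacle problems the iteration count can double at each refinement [22]. Fast algorithms for certain convex problems with symmetric M-matrices appear in [6, 17, 26]. The gravity term in (2.2) is neither diagonal nor symmetric, and it is the source of the threshold in this paper.

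### 2.2. Comparator circuits

NC denotes the problems solvable by uniform Boolean circuits of polynomial size and polylogarithmic depth. We use the term for problems with numerical output as well. Nonsingular rational linear systems can be solved in NC [2].

A *comparator circuit* has $W$ lines, each holding a bit, and a list of $S$ gates. The gate $(a,b)$ replaces the bits on lines $a$ and $b$ by their maximum and minimum, respectively. The *comparator circuit value problem* (CCV) asks for the final bit on a designated line, given the circuit and its initial bits. CC is the class of problems reducible to CCV in logarithmic space.

Mayr and Subramanian [18] introduced this class. Deciding whether a given pair belongs to the man-optimal stable marriage is complete for it [8, 18]. It is conjectured that $\mathrm{CC}\not\subseteq\mathrm{NC}$, and [8] proves a relativized separation. The closest precedent for §4 that we know is the CC-completeness result of Moore and Machta [20] for internal diffusion-limited aggregation.

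## 3. Convergence theory for Lipschitz conductivity

In this section Assumption 2.1 holds and $k$ has Lipschitz constant $\Lambda$. We set $\Omega=1+1/\tau$, which bounds both $\beta$ and $k$, and fix a number

$$
\chi\ge\exp\big(\nu C_0^3(C_0+1+\Lambda)\big).
$$

In particular, $\chi\ge2+\Lambda$.

### 3.1. Finite difference approximations

For a bounded nondecreasing function $\phi$ and $\epsilon>0$, let

$$
\phi_\epsilon(t)=\frac12\int_{\mathbb R}\phi(t+\epsilon x)e^{-|x|}\,dx .
$$

Its derivative is an average of central difference quotients:

$$
\phi_\epsilon'(t)=\int_0^\infty\frac{\phi(t+\epsilon x)-\phi(t-\epsilon x)}{2\epsilon x}\,xe^{-x}\,dx=\frac1{2\epsilon}\int_{\mathbb R}e^{-|t-y|/\epsilon}\,d\phi(y). \tag{3.1}
$$

Smoothing by convolution is classical [5], and beginning with large increments is the idea of implicit filtering [12]. Part 1 of the next lemma is a form of generalized self-concordance [1], which was combined with maximum-norm Newton steps in [7].

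**Lemma 3.1.** *Let $\phi:\mathbb R\to[0,\Omega]$ be nondecreasing, and let $L\ge1$ satisfy $\Omega e^{-L}\le\epsilon$. The following hold for every $t$.*

1. *If $|s|\le a\epsilon$ and $a\le1$, then*
$$
\phi_\epsilon'(t)\le e^{a}\phi_\epsilon'(t+s),\qquad|\phi_\epsilon(t+s)-\phi_\epsilon(t)-\phi_\epsilon'(t)s|\le a^2\epsilon\,\phi_\epsilon'(t).
$$
2. *If $\gamma>0$ and $\epsilon_+=\epsilon/(1+\gamma)$, then*
$$
|\phi_{\epsilon_+}(t)-\phi_\epsilon(t)|\le\gamma L\epsilon(1+\phi_\epsilon'(t)),\qquad1+\phi_\epsilon'(t)\le2e^{\gamma L}(1+\phi_{\epsilon_+}'(t)).
$$
3. *If $|v-\phi_\epsilon(t)|\le\epsilon(1+\phi_\epsilon'(t))$, then*
$$
\phi(t-L\epsilon)-2\epsilon\le v\le\phi(t+L\epsilon)+2\epsilon .
$$

*Proof.* By (3.1), a shift of $t$ by $s$ changes $\phi_\epsilon'$ by a factor between $e^{-|s|/\epsilon}$ and $e^{|s|/\epsilon}$. Integration and the inequality $e^a-1-a\le a^2$ give part 1.

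Let $H(x)=\frac12\int_{-\infty}^xe^{-|r|}dr$ and write $x=(t-y)/\epsilon$. Then

$$
\phi_\epsilon(t)=\phi(-\infty)+\int H(x)\,d\phi(y),
$$

and $d\phi$ has mass at most $\Omega$. Since $L\ge1$,

$$
|H((1+\gamma)x)-H(x)|\le\tfrac12\gamma|x|e^{-|x|}\le\tfrac12\gamma L\big(e^{-|x|}+e^{-L}\big).
$$

Integrating gives the first estimate in part 2. Next, integrating $e^{-(1+\gamma)|x|}\ge e^{-\gamma L}(e^{-|x|}-e^{-L})$ gives $\phi'_{\epsilon_+}\ge e^{-\gamma L}(\phi'_\epsilon-\frac12)$, which implies the second.

Finally,

$$
\phi_\epsilon(t)+\epsilon\phi_\epsilon'(t)=\phi(-\infty)+\int\min(1,e^x)\,d\phi\le\phi(t+L\epsilon)+\Omega e^{-L},
$$

$$
\phi_\epsilon(t)-\epsilon\phi_\epsilon'(t)=\phi(-\infty)+\int(1-e^{-x})_+\,d\phi\ge\phi(t-L\epsilon)-\Omega e^{-L}.
$$

These prove part 3. $\square$

Part 3 allows an error in the argument as well as in the value, like the mixed forward and backward error of [11].

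### 3.2. A maximum-norm estimate

The linearization of (2.2) need not be coercive or diagonally dominant by rows. Its inverse nevertheless satisfies a mesh-independent bound. The proof is a discrete version of the level set method of Talenti [24]; see [9] for noncoercive problems in the continuum.

**Lemma 3.2.** *Let $B$ be diagonal with entries in $[0,\Lambda]$, let $h>0$, and suppose that*

$$
(K+GB)w=My+Gg,\qquad\|g\|\le h,\qquad y_i\operatorname{sign}(w_i)\le h\ \text{ whenever }|w_i|>h .
$$

*Then $\|w\|\le\chi h$.*

*Proof.* By scaling and a change of sign, it suffices to take $h=1$ and bound $\bar w=\max_iw_i$ when $\bar w>1$. For $1\le t<\bar w$ let $E_t=\{i:w_i>t\}$. Label each edge $e=\{i,j\}\in\partial E_t$ so that $w_i>t\ge w_j$, and set

$$
A(t)=\sum_{e\in\partial E_t}T_ed_e,\qquad\omega(t)=\sum_{e\in\partial E_t}\frac{T_ed_e^2}{w_i-w_j}.
$$

Add the equations over $E_t$. The contributions of interior edges cancel. On $\partial E_t$ we have $(Bw)_i\ge0$ and $(Bw)_j\le\Lambda t$. Also $\mu(E_t)\le\mu(E_t)^{1-1/\nu}\le C_0A(t)$. Therefore, with $C_1=C_0+1+\Lambda$,

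$$
\sum_{e\in\partial E_t}T_e(w_i-w_j)\le\mu(E_t)+(1+\Lambda t)A(t)\le C_1tA(t).
$$

By the Cauchy–Schwarz inequality, $A(t)^2$ is at most $\omega(t)$ times the left side. Hence $A(t)\le C_1t\,\omega(t)$.

Let $V(t)=\int_t^{\bar w}\omega(r)\,dr$. An edge belongs to $\partial E_r$ only when $w_j\le r<w_i$. It thus contributes at most $T_ed_e^2$ to $V(t)$, and contributes nothing unless it meets $E_t$. So $0<V(t)\le C_0\mu(E_t)$. By Assumption 2.1, for almost every $t$,

$$
V(t)^{1-1/\nu}\le C_0^2A(t)\le-C_0^2C_1\,t\,V'(t).
$$

Divide by $tV^{1-1/\nu}$ and integrate from $1$ to $\bar w$. This gives

$$
\log\bar w\le\nu C_0^2C_1V(1)^{1/\nu}\le\nu C_0^3C_1.\qquad\square
$$

For a nonnegative diagonal matrix $D$, define the norm

$$
\|r\|_D=\min\{\max(\|\xi\|,\|g\|):\ r=M(I+D)\xi+Gg\}.
$$

If $I+D\le c(I+D')$ with $c\ge1$, then $\|r\|_{D'}\le c\|r\|_D$.

Suppose $(MD+K+GB)w=M(I+D)\xi+Gg$. Lemma 3.2 applies with $y=(I+D)\xi-Dw$ and any $h>\max(\|\xi\|,\|g\|)$. Hence $MD+K+GB$ is nonsingular, and

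$$
\|(MD+K+GB)^{-1}r\|\le\chi\|r\|_D \tag{3.2}
$$

for all diagonal $D\ge0$ and $0\le B\le\Lambda I$.

### 3.3. Local phase

Let

$$
F_\epsilon(u)=M\beta_\epsilon(u)+Ku+Gk_\epsilon(u)-b,\qquad\rho=\frac1{64\chi^3},\qquad\kappa=\frac{\rho}{8\chi}.
$$

We call the pair $(u,\epsilon)$ *centered* if

$$
\|F_\epsilon(u)\|_D\le\rho\epsilon,\qquad\text{where }D=\operatorname{diag}(\beta'_\epsilon(u)).
$$

One iteration takes an inexact Newton step and then reduces the increment:

$$
u_+=u+s,\qquad\|F_\epsilon'(u)s+F_\epsilon(u)\|_D\le\rho\epsilon/16, \tag{3.3}
$$

$$
\epsilon_+=\epsilon/(1+\gamma),\qquad\kappa/(2L)\le\gamma\le\kappa/L. \tag{3.4}
$$

Since $0\le k_\epsilon'\le\Lambda$, the bound (3.2) applies to $F'_\epsilon(u)$. Condition (3.3) holds, for instance, if the $i$th linear residual is at most $\mu_i\rho\epsilon/16$ in absolute value for every $i$.

**Lemma 3.3.** *Let $(u,\epsilon)$ be centered, and let $L\ge1$ satisfy $\Omega e^{-L}\le\epsilon$. Then $\|s\|\le\epsilon$, and $(u_+,\epsilon_+)$ is centered.*

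*Proof.* By (3.2) and (3.3), $\|s\|\le a\epsilon$ with $a=2\chi\rho\le1/32$. Part 1 of Lemma 3.1, applied to $\beta$ and $k$, gives

$$
\|F_\epsilon(u_+)\|_D\le\rho\epsilon/16+\chi a^2\epsilon=\rho\epsilon/8.
$$

Let $\hat D=\operatorname{diag}(\beta_\epsilon'(u_+))$ and $D_+=\operatorname{diag}(\beta'_{\epsilon_+}(u_+))$. Parts 1 and 2 give

$$
I+D\le e^a(I+\hat D),\qquad I+\hat D\le2e^\kappa(I+D_+),
$$

and

$$
\|F_{\epsilon_+}(u_+)-F_\epsilon(u_+)\|_{\hat D}\le\chi\kappa\epsilon=\rho\epsilon/8.
$$

Since $\kappa\le1/512$, we conclude that

$$
\|F_{\epsilon_+}(u_+)\|_{D_+}\le\tfrac14e^\kappa(e^a+1)(1+\kappa)\,\rho\epsilon_+\le\rho\epsilon_+ .\qquad\square
$$

### 3.4. Global phase

**Theorem 3.4.** *Let Assumption 2.1 hold. Let $\theta,k:\mathbb R\to[0,1]$ be nondecreasing, with $k$ Lipschitz with constant $\Lambda$. For every $b$ and every $\tau\in(0,\infty]$, problem (2.3) has a unique solution $u^*$.*

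*Set $u_0=K^{-1}b$ and $\epsilon_0=\Omega/\rho$. Generate $(u_\ell,\epsilon_\ell)$ by (3.3)–(3.4), using $L_\ell=1+\log(\epsilon_0/\epsilon_\ell)$. Then*

$$
\|u_\ell-u^*\|\le128\,\chi^5\,(1+1/\tau)\exp\Big(-\frac{\sqrt\ell}{64\chi^2}\Big). \tag{3.5}
$$

*Proof.* We have $F_{\epsilon_0}(u_0)=M\beta_{\epsilon_0}(u_0)+Gk_{\epsilon_0}(u_0)$. Its norm is at most $\Omega=\rho\epsilon_0$, so the first pair is centered. Since $\Omega e^{-L_\ell}\le\epsilon_\ell$, Lemma 3.3 shows that every pair is centered.

By (3.4), $L_{\ell+1}\ge L_\ell+\kappa/(4L_\ell)$. Squaring and summing gives

$$
L_\ell\ge\sqrt{\kappa\ell/2}=\sqrt\ell/(32\chi^2). \tag{3.6}
$$

Thus $\sum_\ell\epsilon_\ell<\infty$, and the iterates converge.

Fix $\ell$ and drop the subscript. Write $F_\epsilon(u)=M(I+D)\xi+Gg$ with $\|\xi\|,\|g\|\le\epsilon$. Put $v=\beta_\epsilon(u)-(I+D)\xi$ and $q=k_\epsilon(u)-g$. Part 3 of Lemma 3.1 and the bound $|k_\epsilon-k|\le\Lambda\epsilon$ give

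$$
\begin{gathered}
Mv+Ku+Gq=b,\qquad\|q-k(u)\|\le(1+\Lambda)\epsilon,\\
\beta(u-L\epsilon)-2\epsilon\le v\le\beta(u+L\epsilon)+2\epsilon .
\end{gathered}\tag{3.7}
$$

The vectors $v$ are bounded, and $L\epsilon\to0$ as $\ell\to\infty$. Passing to a subsequence in (3.7) shows that the limit of the iterates solves (2.3).

Now let $(u^*,v^*)$ be any solution of (2.3), and set $w=u-u^*$. Write $k(u)-k(u^*)=Bw$ with $B$ diagonal and $0\le B\le\Lambda I$. Then

$$
(K+GB)w=M(v^*-v)+G(k(u)-q).
$$

If $|w_i|>L\epsilon$, then (3.7) and the monotonicity of $\beta$ give $(v_i^*-v_i)\operatorname{sign}(w_i)\le2\epsilon$. Lemma 3.2 therefore applies with $h=\chi L\epsilon$, and

$$
\|u-u^*\|\le\chi^2L\epsilon=\chi^2\epsilon_0Le^{1-L}\le2\chi^2\epsilon_0e^{-L/2}.
$$

Together with (3.6) this is (3.5). Since the estimate holds for every solution, the solution is unique. $\square$

## 4. Non-Lipschitz conductivity

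We now show how an implicit step can evaluate a circuit. We first describe the meshes and prove a stability estimate that needs no Lipschitz condition.

### 4.1. Meshes and stability

Let $\Delta=1/(m+1)$. The cells are the $m^3$ interior points of the grid of width $\Delta$ on the unit cube. Nearest neighbors are joined, and

$$
\mu_i=\Delta^3,\qquad T_e=d_e=\Delta,\qquad u=0\text{ at the boundary nodes}.
$$

We write a cell as $(p,j)$, where $p\in\{1,\dots,m\}^2$ is its column and $j$ is its layer, at height $1-j\Delta$. A *baffled cube* is obtained by deleting some of the horizontal edges that join two cells in an even layer. Each deletion seals one vertical face.

**Lemma 4.1.** *Every baffled cube satisfies Assumption 2.1 with $C_0=6$ and $\nu=3$.*

*Proof.* The first condition is immediate. Before any deletions, the Loomis–Whitney inequality gives $\#\partial E\ge6(\#E)^{2/3}$. Each deleted edge has a detour of three retained edges through the layer above. If the deleted edge leaves $E$, so does an edge of its detour. A retained edge lies on at most four detours. Hence at least $\frac65(\#E)^{2/3}$ retained edges leave $E$, and each has $T_ed_e=\Delta^2$. $\square$

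Let $\theta$ and $k$ be continuous. The change of variable

$$
w=u+k(u)+\beta(u)
$$

is a bijection of $\mathbb R$. Each of $u$, $k$ and $\beta$ is a nondecreasing, 1-Lipschitz function of $w$. Define

$$
\Phi(w)=w-\tfrac16F(u(w)).
$$

This map redistributes mass. Cell $i$ sends $\Delta u_i/6$ to each neighbor and a further $\Delta^2k(u_i)/6$ to the neighbor below. It discards $\Delta^3\beta(u_i)/6$ and keeps the rest of $w_i$. It then adds $b_i/6$ and what it receives from other cells.

Thus $w_i$ is divided into at most eight *pieces*, each a nondecreasing function of $w_i$. In particular, $\Phi$ is nonexpansive in the $\ell^1$ norm.

**Lemma 4.2.** *On a baffled cube, let $\zeta_i=z_i-z_i^2/2$ and $\|w\|_\zeta=\sum_i\zeta_i|w_i|$. If $\theta$ and $k$ are continuous, then $\Phi$ is a contraction in this norm, with factor $1-\Delta^4/6$. Hence (2.2) has a unique solution, and for every $u$,*

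$$
\|u-u^*\|\le\Delta^{-8}\|F(u)\|. \tag{4.1}
$$

*Proof.* Direct calculation gives

$$
\Delta/2\le\zeta_i\le1/2,\qquad(K\zeta)_i\ge\Delta^3,\qquad(G^T\zeta)_i\ge\Delta^4.
$$

Given $w$ and $w'$, let $d_u,d_k,d_\beta$ be the vectors of absolute differences of the corresponding values of $u,k,\beta$. They sum to $|w-w'|$. Since the pieces are monotone, we have, componentwise,

$$
|\Phi(w)-\Phi(w')|\le|w-w'|-\tfrac16(Kd_u+Gd_k+\Delta^3d_\beta).
$$

Multiply by $\zeta^T$ and use the symmetry of $K$. The subtracted term is at least

$$
\tfrac1{12}\Delta^4\|w-w'\|_1\ge\tfrac16\Delta^4\|w-w'\|_\zeta .
$$

This proves the contraction property, and with it $\|w-w^*\|_\zeta\le\Delta^{-4}\|F(u)\|_\zeta$. Estimate (4.1) follows from $|u-u^*|\le|w-w^*|$, the bounds on $\zeta$, and $N\le\Delta^{-3}$. $\square$

### 4.2. Circuits from overflows

Let $x$ be a nonnegative vector indexed by the columns. For adjacent columns $p,p'$ and $t\in\{0,1\}$, the *spill* $(p,p',t)$ moves the amount $\frac12(x(p)-t)_+$ from $p$ to $p'$.

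**Lemma 4.3.** *Consider an instance of CCV with $W$ lines, $S\ge1$ gates and output bit $o$. One can compute in logarithmic space a vector $x^0$ of zeros and ones, and a list of $R=O(SW\log(2SW))$ spills among the columns $\{2,\dots,W+1\}\times\{2,3\}$, with the following properties. The successive states satisfy $0\le x^r\le17/8$, and the last spill moves an amount within $1/16$ of $o/2$.*

*Proof.* Store line $a$ in column $(a+1,2)$. The columns $(\cdot,3)$ form a corridor, which is initially empty.

Call the operation that moves all of $(x(p)-t)_+$ from $p$ to $p'$ a *transfer*. To apply the gate $(a,b)$, carry the content of line $b$ along the corridor into line $a$, using transfers with $t=0$. Then transfer the excess over $t=1$ from line $a$ into the corridor, and carry it back to line $b$.

If the lines held bits $x_a$ and $x_b$, they now hold $\min(x_a+x_b,1)$ and $(x_a+x_b-1)_+$. These are the maximum and minimum of the two bits. The whole circuit takes at most $2S(W+1)$ transfers, and no entry exceeds 2.

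Replace each transfer by $J$ repetitions of the corresponding spill. Each repetition halves the excess, and the total mass is at most $W$. From a given state, the result thus differs from that of the transfer by at most $2W2^{-J}$ in $\ell^1$. Transfers are nonexpansive in $\ell^1$, so these errors at most add. Take the least $J$ with $4SW(W+1)2^{-J}\le1/8$.

Every intermediate state is then a convex combination of two vectors within $1/8$ of exact states, so its entries are at most $17/8$. Finish with one spill from the output line into the corridor, with $t=0$. $\square$

### 4.3. The reduction

**Assumption 4.1.** The functions $\theta$ and $k$ are continuous and equal to 1 on $[0,\infty)$. There are $c,C>0$ and $\alpha\in(0,1)$ such that, for all negative $u$ close to 0,

$$
1-\theta(u)\le C|u|,\qquad1-k(u)\ge c|u|^\alpha .
$$

Under this assumption a slightly unsaturated cell can adjust its downward flux with almost no change of pressure. A saturated cell cannot, so surplus water raises its pressure and escapes sideways as well. Successive layers will carry out successive spills.

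**Theorem 4.4.** *Let Assumption 4.1 hold, fix $\tau\in(0,\infty]$, and let $a=\lceil8/(1-\alpha)\rceil$. From an instance of CCV with output bit $o$ one can compute, in logarithmic space, a baffled cube of polynomial size, rational sources with $\|f\|\le4\Delta^{a-1}$, and a cell $i_0$, such that the solution of (2.1) with $\theta^{\rm old}=1$ satisfies*

$$
\|u^*\|\le2\Delta^{a+1},\qquad\Big|\frac{u^*_{i_0}}{\Delta^{a+1}}-\frac o2\Big|\le\frac3{32}. \tag{4.2}
$$

*In particular, any approximation to $u^*$ with error at most $\Delta^{a+1}/8$ determines $o$.*

*Proof. The instance.* Let $(p_r,p_r',t_r)$, $1\le r\le R$, be the spills from Lemma 4.3. Spill $r$ moves the amount

$$
q_r=\tfrac12(x^{r-1}(p_r)-t_r)_+\le17/16 .
$$

Put $x^r=x^R$ for $r>R$. Take $m=\max(2R+1,W+3,m_0)$, where the constant $m_0$ is chosen below and depends only on $\theta$, $k$ and $\tau$.

Call the cell $(p_r,2r)$ a *valve*. Delete its three horizontal edges other than the one to $(p_r',2r)$. Let $i_0$ be the last valve. Define

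$$
g(p,1)=x^0(p)-4,\qquad g(p_r,2r)=4-t_r,\qquad g(p_r,2r+1)=t_r-4,
$$

and let $g=0$ elsewhere. Set $\sigma=\Delta^a$ and $f=\sigma g/\Delta$. These data are read directly from $x^0$ and the list of spills.

*An ideal flow.* Define a scaled pressure by $U(p_r,2r)=q_r$, with $U=0$ at all other nodes. Define a scaled flux $X(p,j)$ from layer $j$ to layer $j+1$ by

$$
X(p,0)=0,\qquad X(p_r,2r)=x^r(p_r)-t_r,\qquad X(p,j)=x^{\lfloor j/2\rfloor}(p)-4\ \text{ otherwise}.
$$

Let the scaled flux along a horizontal edge be the difference of $U$ at its ends. The only nonzero horizontal fluxes are $q_r$, from $(p_r,2r)$ to $(p_r',2r)$.

The net outflow from every cell equals $g$:

- In layer 1 it is $x^0(p)-4$.
- At a valve it is $x^r(p_r)-t_r+q_r-(x^{r-1}(p_r)-4)=4-t_r$.
- Just below a valve it is $(x^r(p_r)-4)-(x^r(p_r)-t_r)=t_r-4$.
- At $(p_r',2r)$ it is $x^r(p_r')-x^{r-1}(p_r')-q_r=0$.
- At every other cell the two vertical fluxes agree.

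Now define a scaled conductivity deficit by

$$
Y(p,j)=U(p,j)-U(p,j+1)-X(p,j).
$$

At a valve,

$$
Y=2q_r-(x^{r-1}(p_r)-t_r)=(t_r-x^{r-1}(p_r))_+ .
$$

At any other cell, $U=0$ and $4\ge Y\ge4-\frac{17}8-\frac{17}{16}>0$. Therefore

$$
U_i\ge0,\qquad0\le Y_i\le4,\qquad U_iY_i=0\quad\text{for every cell }i. \tag{4.3}
$$

In the flux terms of (2.1), replace $u$ by $\sigma\Delta U$ and $k(u)$ by $1-\sigma Y$. The downward fluxes become $\Delta^2+\sigma\Delta^2X$, including those from the top boundary. The horizontal fluxes become $\sigma\Delta^2$ times the scaled ones. The constant $\Delta^2$ cancels in each cell, so the flux terms sum to $\sigma\Delta^2g_i=\mu_if_i$.

*The actual flow.* Let $\delta=(4\sigma/c)^{1/\alpha}$. If $Y_i=0$, set $\tilde u_i=\sigma\Delta U_i$. If $Y_i>0$, choose $\tilde u_i\in[-\delta,0]$ with $k(\tilde u_i)=1-\sigma Y_i$. For large $m_0$ this is possible by Assumption 4.1 and the intermediate value theorem. By (4.3),

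$$
k(\tilde u)=1-\sigma Y,\qquad\|\tilde u-\sigma\Delta U\|\le\delta,\qquad\|\theta(\tilde u)-1\|\le C\delta .
$$

It follows that

$$
F(\tilde u)=K(\tilde u-\sigma\Delta U)+\Delta^3(\theta(\tilde u)-1)/\tau=O(\Delta\delta).
$$

By (4.1),

$$
\|u^*-\sigma\Delta U\|=O(\Delta^{-7}\delta)=O(\Delta^{a/\alpha-7}). \tag{4.4}
$$

The implied constants depend only on $\theta$, $k$ and $\tau$. Our choice of $a$ gives $a/\alpha-7>a+1$. We may therefore fix $m_0$ so that the error in (4.4) is at most $\Delta^{a+1}/32$.

Since $\|U\|\le17/16$ and $|U_{i_0}-o/2|\le1/16$, this proves (4.2). Finally, $\frac3{32}+\frac18<\frac14$, so comparing an approximation to $u^*_{i_0}$ with $\Delta^{a+1}/4$ gives $o$. $\square$

The initial iterate $u=0$ has error at most $2\Delta^{a+1}$ in these instances. Improving that bound by a factor of 16 already evaluates the circuit.

The same proof works for $k(u)=\min(1,(1+\Lambda u)_+)$ with $\Lambda=\Delta^{-9}$, on taking $\delta=4\sigma/\Lambda$ in the first estimate of (4.4). Thus a steep Lipschitz conductivity also evaluates circuits. In contrast, the steepness of $\theta$ does not enter Theorem 3.4 at all.

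## 5. The van Genuchten–Mualem example

Let $n>1$. In scaled units, with $y=|\psi|$, the laws of [21, 25] are

$$
\theta=(1+y^n)^{-(n-1)/n},\qquad k=\theta^{1/2}\big(1-y^{n-1}\theta\big)^2\qquad(\psi<0), \tag{5.1}
$$

and $\theta=k=1$ for $\psi\ge0$. The variable $u=\int_0^\psi k$ has a finite limit $u_{\min}$ as $\psi\to-\infty$. We set $\theta=k=0$ for $u\le u_{\min}$.

**Lemma 5.1.** *If $n\ge2$, then $k$ is a Lipschitz function of $u$. If $1<n<2$, then Assumption 4.1 holds with $\alpha=n-1$.*

*Proof.* For $\psi<0$,

$$
\frac{dk}{du}=\frac{d\log k}{d\psi}=\frac{n-1}{1+y^n}\Big(\frac{y^{n-1}}2+\frac{2y^{n-2}\theta}{1-y^{n-1}\theta}\Big).
$$

As $y\to\infty$ we have $1-y^{n-1}\theta\sim(1-1/n)y^{-n}$, so this derivative is $O(1/y)$. As $y\to0$ it is bounded exactly when $n\ge2$. Also, as $y\to0$, we have $|u|\sim y$, $1-k\sim2y^{n-1}$ and $1-\theta=O(y^n)$. $\square$

Fix a rational $n>1$, and let $\tau$ be a fixed positive rational number or $\infty$. The problem $\mathcal R(n,\tau)$ is the following.

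- **Input:** a baffled cube, rational data $\theta_i^{\rm old}\in[0,1]$ and $f_i\in[-1,1]$, and a positive integer $P$ written in unary.
- **Output:** a rational vector within $1/P$, in the maximum norm, of the solution of (2.1) with the laws (5.1).

**Theorem 5.2.**

1. *If $n\ge2$, the iteration of Theorem 3.4 solves $\mathcal R(n,\tau)$ with $O(\log^2(2P))$ linear solves, uniformly in the grid and the data. Moreover, $\mathcal R(n,\tau)$ is in NC.*
2. *If $1<n<2$, then CCV reduces to $\mathcal R(n,\tau)$ in logarithmic space. Conversely, $\mathcal R(n,\tau)$ reduces in NC to polynomially many independent instances of CCV. Hence $\mathcal R(n,\tau)$ is in NC if and only if $\mathrm{CC}\subseteq\mathrm{NC}$.*

*Proof. Tabulating the laws.* In (5.1), $\theta$ and $k$ are algebraic functions of $\psi$, and $u$ is the integral of a monotone function. All three are Hölder continuous in $\psi\le0$ and approach their limits at an algebraic rate. Let $\eta$ be inverse polynomial in the input size. By parallel evaluation and Riemann sums, we can compute in NC a list of points within Hausdorff distance $\eta$ of the curve

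$$
\{(u,\theta(u),k(u)):u_{\min}\le u\le0\}.
$$

Outside this range the laws are constant. Looking up the nearest listed value gives $u$, $k$ and $\beta$ as functions of $w$, with uniform error $O(\eta)$. By monotonicity it also gives step functions of $u$ within $O(\eta)$ of $\theta$ and $k$ in $L^1(\mathbb R)$.

*Part 1.* The iteration count follows from Lemma 4.1, Lemma 5.1 and Theorem 3.4. To implement the iteration, take $\chi$ to be an integer and each $\gamma$ to be a rational number with $O(\log(2P))$ bits. By (3.4), $L_{\ell+1}^2\le L_\ell^2+3\kappa$. Hence $1/\epsilon_\ell$ is polynomially bounded during the run, and so are the iterates.

Use the step functions in place of $\theta$ and $k$ when forming $F_\epsilon$ and $F_\epsilon'$. The convolutions become finite sums of exponentials. By (3.1), their errors are $O(\eta/\epsilon)$ for values and $O(\eta/\epsilon^2)$ for derivatives. Thus $F_\epsilon$ and $F'_\epsilon$ can be computed in NC to any inverse polynomial accuracy.

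Their entries are polynomially bounded, and (3.2) gives $\|F_\epsilon'(u)^{-1}\|\le\chi\Delta^{-3}$. Solving the approximate linear system and rounding the step to $O(\log(2mP))$ bits therefore achieves (3.3). Each iteration is an NC computation on a state of fixed polynomial size, and there are $O(\log^2(2P))$ iterations.

*Part 2, hardness.* Apply Theorem 4.4 with $P=8(m+1)^{a+1}$.

*Part 2, the converse.* We simulate the iteration of $\Phi$, with numbers written in unary. By Lemma 4.2, there is a polynomially bounded $I$ with $\|\Phi^I(0)-w^*\|\le1/(4P)$. Choose a polynomially bounded integer $Q\ge1+I\|\Phi(0)\|_1$. Since $\Phi$ is nonexpansive in $\ell^1$, the first $I$ iterates lie in $[-Q,Q]^N$.

Let $J$ be a positive integer. Represent a multiple $w_i\in[-Q,Q]$ of $J^{-2}$ by $2QJ^2$ lines, of which the first $(w_i+Q)J^2$ hold ones. Divide these lines into consecutive blocks of $J$. Each block corresponds to an interval of length $1/J$.

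Assign the lines of each block to the pieces of $w_i$, in proportion to the increments of the pieces over that interval. These increments are nonnegative and sum to $1/J$. The table lets us make the assignment in NC with an error of $O(1)$ lines per block. There are $2QJ$ blocks, and at most one is partly filled. So for each piece $\pi$, the number of ones assigned to it, divided by $J^2$, is

$$
\pi(w_i)-\pi(-Q)+O(Q/J).
$$

At each cell, collect the lines that it keeps or receives, and sort them with a comparator network. Add the constant $\Phi(-Q,\dots,-Q)_i+Q$, rounded to a multiple of $J^{-2}$, by prepending ones or dropping leading lines. Then truncate or pad with zeros to $2QJ^2$ lines. A bit can be moved to a fresh zero line by one gate, so every stage can use the same wiring pattern on fresh lines.

One stage thus computes $\Phi$, with an error of $O(Q/J)$ in each cell, followed by clipping to $[-Q,Q]$. Both $\Phi$ and clipping are nonexpansive in $\ell^1$, and clipping fixes the exact iterates. After $I$ stages the error is $O(NIQ/J)$, which is at most $1/(4P)$ for a polynomially bounded $J$.

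The circuit has polynomial size and is constructed in NC. Each of its output bits is an instance of CCV. Counting the ones and converting from $w$ to $u$ with the table completes the reduction. $\square$

Call a method *parallel Newton-like* if each iteration consists of NC computations and the solution of a nonsingular rational linear system, with all stored data of fixed polynomial bit length.

**Corollary 5.3.** *Assume $\mathrm{CC}\not\subseteq\mathrm{NC}$. Then some parallel Newton-like method solves $\mathcal R(n,\tau)$ in a number of iterations polylogarithmic in the input size if and only if $n\ge2$.*

*Proof.* Part 1 of Theorem 5.2 gives such a method for $n\ge2$. Conversely, such a method puts $\mathcal R(n,\tau)$ in NC, because linear systems can be solved in NC. For $n<2$, part 2 would then give $\mathrm{CC}\subseteq\mathrm{NC}$. $\square$

The corollary covers the usual finite precision forms of semismooth Newton, Picard and L-scheme iterations, smoothing, variable switching, and $\Psi tc$ with any time step rule computable in NC. It does not cover sequential sweeps such as nonlinear Gauss–Seidel.

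The results have some limits. The constants in (3.5) are exponential in $\Lambda$ and far too large to guide an implementation, and we report no computations. We do not know whether the square of the logarithm is needed. The hard instances use tolerances well below the mesh width, and they use the third dimension and the sealed faces to move signals past one another without loss. The complexity for $n<2$ remains open in two dimensions, and on cubes with no sealed faces.
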